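# Integrator Windup in Coordinate-free Isoline Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PI-like controller of Dong and You steers a Dubins robot along an isoline of an unknown 2-D field by concentration feedback. We ask what its integral term does far from the isoline, in their model with unlimited turning rate. A large integrator state makes the robot spin and creep along the gradient on a logarithmic time scale. In an exponentially decaying circular field, the reaching time from an empty integrator is therefore doubly exponential in the initial distance, for every positive integral gain. In every field with bounded gradient and Hessian, the tracking error grows at most logarithmically in time, with an explicit constant. In linear fields, we identify a number $\Gamma$ such that the error is always ultimately bounded if $\Gamma<0$, while some solutions attain the logarithmic bound if $\Gamma>0$. The latter happens even for some gains that satisfy the published local stability conditions. In the limit of weak slopes, we find the critical integral gain in closed form.

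## I. Introduction

In isoline tracking, a mobile sensor has to find a prescribed level curve of a scalar field and then travel along it. The task arises in monitoring sea temperature [3] and bathymetric features [4], and it includes circumnavigation of a target.

Existing methods differ in the information that they need. A team of robots can estimate the gradient from simultaneous measurements [3]. A single robot without positioning has only the concentration along its own path. Sliding mode [5], PD [6] and PID [7] controllers have been proposed for this setting.

Dong and You [1] apply a PI law to a sliding variable. They prove local exponential stability for circular fields, where the integrator learns the unknown turning rate. Their error bound for general fields requires the integral gain to be zero. The journal version [2] adds a global result for circular fields, again with zero integral gain, and treats the PI-like controller only locally. To our knowledge, the transients caused by this integrator have not been studied.

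In this paper, we ask whether the integrator can wind up, and whether the robot then recovers. The turning rate is unlimited, as in [1], [2]. Windup still occurs, because a robot that turns too fast makes almost no progress. We prove three results for positive integral gain.

1. In the field $I_0e^{-\varsigma d}$, a robot that starts at a large distance $d_0$ with an empty integrator needs time $\exp(\Theta(e^{\varsigma d_0}))$ to enter a large fixed disc around the source. Without the integrator it needs time $O(e^{\varsigma d_0})$.
2. If the field has bounded gradient and Hessian, the error is $O(\ln t)$ for all gains and initial states. Our constant is attained in some linear fields.
3. In a linear field, the sign of one number $\Gamma$, when nonzero, decides whether unbounded errors occur. They occur for some gains that satisfy the stability conditions of [1]. For weak slopes, the critical integral gain is asymptotically cubic in the slope.

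Section II states the problem, and Section III describes the motion under windup. Sections IV, V and VI treat circular, general and linear fields. Section VII evaluates the results for the gains of [1], and Section VIII concludes.

## II. Problem Formulation

A Dubins robot with constant speed $v>0$ obeys
$$\dot{\boldsymbol p}=v\boldsymbol h,\qquad \dot\theta=\omega,\qquad \boldsymbol h=[\cos\theta,\ \sin\theta]'. \tag{1}$$
Let $\boldsymbol\tau=[-\sin\theta,\ \cos\theta]'$. For a field $F$ and a desired level $s_d$, the tracking error is $\varepsilon=F(\boldsymbol p)-s_d$. The PI-like controller of [1] is
$$\omega=k_pe+k_i\sigma,\qquad \dot\sigma=e,\qquad e=\dot\varepsilon+f(\varepsilon), \tag{2}$$
where $f(\varepsilon)=c_1\tanh(\varepsilon/c_2)$. Unless stated otherwise, $k_p,k_i,c_1,c_2$ are arbitrary positive numbers.

For a circular field of slope $\alpha$, the local stability conditions of [1, Proposition 1] are
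$$k_p(k_p-2)v\alpha>k_i,\qquad v\alpha>c_1. \tag{3}$$
They do not involve the radius of the isoline.

We want to know how long the robot takes to reach the isoline, and how large $|\varepsilon(t)|$ can become afterwards. Below, $C$ and $c$ are positive constants that may change from line to line, and $\Delta$ denotes an increment along a solution.

## III. Controller Analysis

### A. The PI-like controller under windup

Suppose that $F$ is twice continuously differentiable and
$$\|\nabla F\|\le\gamma_2,\qquad \|\nabla^2F\|\le\gamma_3\qquad\text{on }\mathbb R^2. \tag{4}$$
Put $w=k_pf(\varepsilon)+k_i\sigma$ and $B(\varepsilon)=k_pf(\varepsilon)+k_i\varepsilon$. Then (2) becomes
$$\omega=w+k_p\dot\varepsilon,\qquad \frac{d}{dt}\big(w-B(\varepsilon)\big)=k_if(\varepsilon). \tag{5}$$
In particular, $\dot w$ is bounded and solutions exist for all time.

For large $|w|$ the robot moves on a small circle, and we follow its center. Fix a smooth odd function $\iota$ with $\iota(w)=1/w$ for $|w|\ge1$. Let $\kappa=k_pv^2/2$ and $\boldsymbol n=\nabla F(\boldsymbol p)$, and define
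$$\boldsymbol q=\boldsymbol p+v\iota(w)\boldsymbol\tau-\frac\kappa2\iota(w)^2(\boldsymbol h\boldsymbol\tau'+\boldsymbol\tau\boldsymbol h')\boldsymbol n,$$
$$\hat\varepsilon=F(\boldsymbol q)-s_d,\qquad \hat w=w+B(\hat\varepsilon)-B(\varepsilon).$$

**Lemma 1.** Under (4), the differences $\boldsymbol q-\boldsymbol p$, $\hat\varepsilon-\varepsilon$ and $\hat w-w$ are $O(1/(1+|w|))$. As $|w|\to\infty$, uniformly in the pose,
$$\begin{aligned}\dot{\boldsymbol q}&=-\kappa\nabla F(\boldsymbol q)/\hat w+O(\hat w^{-2}),\\ \dot{\hat\varepsilon}&=-\kappa\|\nabla F(\boldsymbol q)\|^2/\hat w+O(\hat w^{-2}),\\ \dot{\hat w}&=k_if(\hat\varepsilon)+O(|\hat w|^{-1}).\end{aligned} \tag{6}$$

*Proof.* The first claim holds because $F$ and $B$ are Lipschitz. For $|w|>1$, the identity $\omega=w+k_pv\boldsymbol h'\boldsymbol n$ and the boundedness of $\dot w$ give
$$\frac{d}{dt}\Big(\boldsymbol p+\frac vw\boldsymbol\tau\Big)=-\frac{2\kappa}{w}\boldsymbol h\boldsymbol h'\boldsymbol n+O(w^{-2}).$$
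Since $\dot{\boldsymbol n}$ is bounded, the last term of $\boldsymbol q$ has derivative $-\frac\kappa w(\boldsymbol\tau\boldsymbol\tau'-\boldsymbol h\boldsymbol h')\boldsymbol n+O(w^{-2})$. Adding these and using $\boldsymbol h\boldsymbol h'+\boldsymbol\tau\boldsymbol\tau'=I$ proves the first line of (6). The chain rule gives the second. The third follows from
$$\dot{\hat w}=k_if(\varepsilon)+\frac d{dt}B(\hat\varepsilon), \tag{7}$$
which is a restatement of (5). ∎

Away from the isoline, $w$ changes linearly in time, while the drift is proportional to $1/w$. This is the source of all the logarithms below.

### B. Comparison with the existing results

The point $\boldsymbol q$ is a guiding center, as used for charged particles [8]. Gradient drift of a rapidly turning vehicle is the principle of bounded extremum seeking [9]. Matveev, Hoy and Savkin [10, Lemma 3.1] found the same spiraling drift in linear fields, for a law that amounts to (2) with $k_i=0$ and constant $f$. In [9], [10] the nominal spinning frequency is a design parameter. Here it is a state driven by the tracking error, and it repeatedly changes sign.

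In a linear field, these sign changes are governed by the equation of a phase-locked loop under a frequency ramp, whose acquisition behavior was studied by Viterbi [11]. The phase-dependent jump of an adiabatic invariant at such a passage is known as scattering by a resonance [12]. We chain the jumps together by stretching curves, as in the construction of oscillatory motions in celestial mechanics [13]. We borrow these ideas, but prove every estimate that we use.

## IV. Windup in Circular Fields

Consider the circular field of [1], with its source at the origin:
$$F(\boldsymbol p)=I_0e^{-\varsigma d},\qquad d=\|\boldsymbol p\|,\qquad \varsigma>0,\qquad 0<s_d<I_0. \tag{8}$$
Let $r_d$ be the radius of the isoline, and put $\bar f=f(s_d)$. Identifying $\mathbb R^2$ with $\mathbb C$, define
$$\boldsymbol p_*=\boldsymbol p(0)+v\int_0^\infty\exp\Big(\mathrm i\big[\theta(0)-\bar f(k_pt+k_it^2/2)\big]\Big)dt.$$
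Integration by parts gives $\|\boldsymbol p_*-\boldsymbol p(0)\|\le2v/(k_p\bar f)$. Let $T_R$ be the first time at which $d=R$.

**Proposition 1.** Consider (1), (2) in the field (8), with $\sigma(0)=0$. Let $d_0=d(0)\to\infty$ with all parameters fixed.

(a) If $k_i>0$, then for every fixed $R\ge r_d$, uniformly in $\theta(0)$,
$$\ln T_R=(1+o(1))\,\frac{2k_i\bar f}{k_pv^2I_0\varsigma^2}\,e^{\varsigma\|\boldsymbol p_*\|}. \tag{9}$$
Moreover, $|\omega(T_R)|\ge cT_R$.

(b) If $k_i=0$, then $T_R=O(e^{\varsigma d_0})$ for every sufficiently large fixed $R$.

*Proof.* (a) Smoothing $F$ inside the disc of radius $r_d/2$ does not affect the motion up to $T_{r_d}$, so Lemma 1 applies. Fix a small $\eta>0$. Choose $R_1>R+1$ such that $f(\varepsilon)\le-(1-\eta)\bar f$ for $d\ge R_1$, and put $t_2=T_{R_1}$.

As $d_0\to\infty$, we have $\omega(t)\to-\bar f(k_p+k_it)$ uniformly on bounded time intervals. Hence $\|\boldsymbol p(t_1)-\boldsymbol p_*\|\le\eta$ if we first take $t_1$ large and then $d_0$ large.

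By (5), $w(t)=k_i\int_0^tf(\varepsilon)\,dt+O(1)$. For $t_1$ large, this gives $w=-(1+O(\eta))k_i\bar ft$ on $[t_1,t_2)$. By (6), $r=\|\boldsymbol q\|$ satisfies
$$\dot r=-\frac{\kappa I_0\varsigma e^{-\varsigma r}}{|w|}+O(w^{-2}). \tag{10}$$
The remainder has integral $O(1/t_1)$ on this interval. Subtracting its running integral from $r$ gives a function $\tilde r=d+O(\eta)$ with
$$\frac d{dt}e^{\varsigma\tilde r}=-(1+O(\eta))\frac{\kappa I_0\varsigma^2}{k_i\bar f\,t}.$$
Therefore $t_2$ is finite, and
$$\ln\frac{t_2}{t_1}=(1+O(\eta))\frac{k_i\bar f}{\kappa I_0\varsigma^2}e^{\varsigma\|\boldsymbol p_*\|}+O(1).$$

On $[t_2,T_{r_d})$ we have $f(\varepsilon)\le0$, so $ct_2\le-w\le Ct$. Since $t_2\to\infty$, (10) gives $\dot r\le-c/t$ as long as $r\le R_1+1$. Hence $t_2\le T_R\le T_{r_d}\le Ct_2$, with $C$ independent of $d_0$. This proves the bound on $\omega$, and (9) follows because $\eta$ is arbitrary.

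(b) Regard $\varepsilon$ as a function of the radius, and let
$$L=\frac{\bar f}2\Big\|\boldsymbol p-\frac{v\boldsymbol\tau}{k_p\bar f}\Big\|^2+\int_d^\infty r\big(f(\varepsilon(r))+\bar f\big)dr.$$
Differentiation gives $\dot L=d\,\dot d\,\dot\varepsilon=-I_0\varsigma\,d\,e^{-\varsigma d}\dot d^{\,2}$. Also $\varrho=\sqrt{2L/\bar f}$ equals $d+O(1)$.

Consider a time interval of length $2\pi/(k_p\bar f)$ on which $d\ge R$, with $R$ large. There $\omega$ is close to $-k_p\bar f$ and the bearing of the source is almost constant, so $\int\dot d^{\,2}dt\ge c$. Thus $\varrho$ decreases by at least $ce^{-\varsigma\varrho}$, and $e^{\varsigma\varrho}$ decreases by at least a fixed positive amount. Only $O(e^{\varsigma d_0})$ such intervals can follow one another. ∎

**Remark 1.** Proposition 1 concerns feedback of the concentration itself. The analysis in [1] first takes its logarithm, which gives a different closed loop.

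Clipping $\omega$ while the integrator keeps running does not help. Far from the source $e\le-\bar f/2$, so a robot that starts far enough out saturates in bounded time and then flies one fixed circle forever.

## V. Windup in Scalar Fields

The robot in Proposition 1 reaches the isoline with a very large integrator state. We now bound the overshoot that such a state can cause.

**Proposition 2.** Under (4), every solution of (1), (2) satisfies
$$\limsup_{t\to\infty}\frac{|\varepsilon(t)|}{\ln t}\le\Lambda:=\frac{k_pv^2\gamma_2^2}{2k_ic_1}. \tag{11}$$
If also $\|\nabla F\|\ge\gamma_1>0$ everywhere, then either $\varepsilon(t)\to0$ or $\varepsilon$ takes both signs at arbitrarily large times.

*Proof.* Fix $\eta\in(0,1/2)$ and $M$ with $f(M)\ge(1-\eta)c_1$. By (6), there is a large $W$ such that $\dot{\hat w}\ge(1-2\eta)k_ic_1$ whenever $\varepsilon\ge M$ and $|\hat w|\ge W$.

Suppose that $\varepsilon(t)>M$, and let $t_0\ge0$ be the smallest time with $\varepsilon\ge M$ on $[t_0,t]$. On this interval $\hat w$ crosses $\pm W$ only upwards. The interval thus has at most three consecutive parts.

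- Where $\hat w\le-W$, (6) gives $d\hat\varepsilon/d\hat w\le\Lambda/((1-2\eta)|\hat w|)+C\hat w^{-2}$.
- Where $|\hat w|\le W$, (7) and $B'\ge k_i$ give $\Delta\hat\varepsilon\le2W/k_i$.
- Where $\hat w\ge W$, (6) gives $d\hat\varepsilon/d\hat w\le C\hat w^{-2}$.

Adding the increments yields
$$\varepsilon(t)\le\max(M,\varepsilon(0))+\frac{\Lambda}{1-2\eta}\ln(1+|\hat w(t_0)|)+C.$$
Since $\dot w$ is bounded, $|\hat w(t_0)|\le C(1+t)$. The case $\varepsilon(t)<-M$ is the same with the signs reversed. Letting $\eta\to0$ proves (11).

For the second claim, suppose that eventually $\varepsilon\ge0$, the other sign being analogous. By (5), $w-B(\varepsilon)$ is eventually nondecreasing. If it is bounded, then $f(\varepsilon)$ is integrable and uniformly continuous, so $\varepsilon\to0$. Otherwise $w\to\infty$ with $w\le Ct$. Then (6) gives $\dot{\hat\varepsilon}\le-c/t$, so $\varepsilon\to-\infty$, a contradiction. ∎

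## VI. Windup in Linear Fields

We now show that (11) can hold with equality in the simplest field,
$$F(\boldsymbol p)=s_d-\alpha p_2,\qquad \alpha>0, \tag{12}$$
where $p_2$ is the second coordinate. Put $\nu=\sqrt{k_ic_1}$, use $\nu t$ as time, and define
$$y=-\frac{\nu\varepsilon}{v\alpha},\quad z=-\frac w\nu,\quad k=\frac{k_pv\alpha}{\sqrt{k_ic_1}},\quad b=\frac{v\alpha}{c_1},\quad \ell=\frac{c_2\nu}{v\alpha}.$$
Writing $S=\sin\theta$, the closed loop is
$$\dot y=S,\qquad\dot\theta=-kS-z,\qquad\dot z=g(y)+\mathcal B'(y)S, \tag{13}$$
where $g(y)=\tanh(y/\ell)$ and $\mathcal B(y)=by+(k/b)g(y)$. It is invariant under $(y,\theta,z)\mapsto-(y,\theta,z)$. An empty integrator corresponds to $z=(k/b)g(y)$.

In the original time, the linearization at the origin has characteristic polynomial $\lambda^3+v\alpha(k_p\lambda+k_i)(\lambda+c_1/c_2)$. By the Routh–Hurwitz test, the origin is locally exponentially stable if $k_p^2v\alpha\ge k_i$, that is, if $k^2\ge b$. This includes all gains satisfying (3).

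### A. A criterion for bounded errors

As $y\to+\infty$, system (13) tends to
$$\dot y=S,\qquad\dot\theta=-kS-z,\qquad\dot z=1+bS. \tag{14}$$
Call a solution of (14) *passing* if $z\to\pm\infty$ as $t\to\pm\infty$. Define its *jump* by
$$G=\Big[y+\frac k2\ln|z|\Big]_{t=-\infty}^{t=+\infty}.$$
Lemma 2 below shows that both limits exist. Let $\Gamma(k,b)$ be the supremum of $G$ over all passing solutions, with $\Gamma=-\infty$ if there are none.

Call a heading $\theta_0$ *escaping* if the solution of (14) from $(\theta,z)=(\theta_0,k/b)$ has $z\to\infty$. Every passing solution crosses $z=k/b$, and so provides an escaping heading.

**Proposition 3.** Consider (1), (2) in the field (12).

(a) If $\Gamma(k,b)<0$, there is a constant $C$ such that every solution satisfies $\limsup_{t\to\infty}(|\varepsilon|+|\sigma|)\le C$.

(b) If $\Gamma(k,b)>0$, fix an escaping heading $\theta_0$ and $\eta>0$. For every sufficiently large $Y$, some solution with $y(0)\in[Y,Y+\eta]$, $\theta(0)=\theta_0$ and $\sigma(0)=0$ satisfies
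$$\limsup_{t\to\infty}\frac{|\varepsilon(t)|}{\ln t}=\frac{k_pv^2\alpha^2}{2k_ic_1}. \tag{15}$$

The proof rests on two lemmas. In the present variables, the construction of Lemma 1 reads
$$\hat y=y-\iota(z)\cos\theta+\frac k4\iota(z)^2\sin2\theta,\qquad\hat z=z+\mathcal B(\hat y)-\mathcal B(y).$$
The same differentiation gives $\dot{\hat z}=g(y)+\frac d{dt}\mathcal B(\hat y)$ everywhere and, for large $|\hat z|$,
$$\dot{\hat y}=-\frac k{2\hat z}+O(\hat z^{-2}),\qquad\dot{\hat z}=g(\hat y)+O(|\hat z|^{-1}). \tag{16}$$
For (14), these formulas hold with $g\equiv1$ and $\mathcal B(y)=by$, locally uniformly in $(k,b)\in[0,\infty)^2$. Since $\partial\hat z/\partial z=1+O(z^{-2})$, the sections $\hat z=\pm W$ are parametrized by $(y,\theta)$ for large $W$.

Start (14) on $\hat z=-W$ with $\theta=\psi$. Let $G_W(\psi)$ be the increment of $\hat y$ until $\hat z=W$, with $G_W(\psi)=-\infty$ if that level is never reached. Put $\Gamma_W=\sup_\psi G_W(\psi)$.

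**Lemma 2.** The jump $G$ is well defined. For large $W$, the function $G_W$ is continuous with values in $[-\infty,\infty)$, and $\Gamma_W\to\Gamma$ as $W\to\infty$. The function $\Gamma:[0,\infty)^2\to[-\infty,\infty)$ is continuous.

*Proof.* On $|\hat z|\ge W$, (16) gives $\dot{\hat z}\ge1/2$ and $\frac d{dt}(\hat y+\frac k2\ln|\hat z|)=O(\hat z^{-2})$. Hence the passing solutions are exactly those that meet both sections, and they cross each section once. Their jumps exist and satisfy $|G-G_W|\le C/W$.

The transit time $T\in(0,\infty]$ between the sections is continuous in $(\psi,k,b)$. This follows from transversality where $T$ is finite, and from continuous dependence on bounded time intervals where it is infinite. Integrating $\dot{\hat z}=1+b\dot{\hat y}$ gives $2W=T+bG_W$. Thus $T$ is finite if $b=0$, and $G_W$ tends to $-\infty$ at every point with $T=\infty$. So $G_W$ is jointly continuous, and so is its maximum $\Gamma_W$ over the circle. The locally uniform bound $C/W$ proves the remaining claims. ∎

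Return to (13). Call the time intervals with $|\hat z|\ge W$ *flights*, and those with $|\hat z|\le W$ *passages*. We measure the amplitude of a swing by
$$A=H(\hat y)+\frac k2\ln\max(|\hat z|,W),\qquad H(y)=\ell\ln\cosh(y/\ell).$$
Note that $H'=g$, and that $H(y)=|y|-\ell\ln2+o(1)$ as $|y|\to\infty$.

**Lemma 3.** For large $W$, the following hold with constants independent of $W$.

(i) On a flight that starts with $A=a$, we have $|A-a|\le C/W$. The flight lasts at most $Ce^{2a/k}$.

(ii) If it starts at $\hat z=W$ with $\hat y>0$ and $a$ sufficiently large, it returns transversally to $\hat z=W$ with $\hat y<0$. Moreover, as $a\to\infty$,
$$-\Delta\theta=\big(1+O(1/W)+o(1)\big)Je^{4a/k},\qquad J=\frac2k\int_{\mathbb R}e^{-4H(y)/k}dy. \tag{17}$$

*Proof.* By (16), $\dot A=O(\hat z^{-2})$ and
$$\frac d{dt}\Big(-\frac{g(\hat y)}{\hat z}\Big)=\frac{g(\hat y)^2+kg'(\hat y)/2}{\hat z^2}+O(|\hat z|^{-3}).$$
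The numerator is at least $\min(1,k/(2\ell))$. Hence $\int\hat z^{-2}dt\le C/W$ over the flight, whatever its length, and $|A-a|\le C/W$.

Consequently $|\hat z|=(1+O(1/W))e^{2(a-H(\hat y))/k}$. Also $\hat y$ is monotone, with $dt=(1+O(1/W))\frac2k|\hat z|\,|d\hat y|$. Integration proves (i).

In (ii), the value of $|\hat y|$ at both ends of the flight tends to infinity with $a$. At the final point $\dot{\hat z}\le0$, so (16) forces $\hat y<0$ and $\dot{\hat z}<0$. Integrating $-\dot\theta=(1+O(1/W))\hat z$ with respect to $\hat y$ gives (17). ∎

*Proof of Proposition 3.* During a passage on which $A$ is large, $|y|$ is large. By symmetry we may take $y>0$. Then $\hat z$ crosses $\pm W$ upwards, $\Delta A=\Delta\hat y+o(1)$, and the exact formula for $\dot{\hat z}$ gives
$$b\,\Delta\hat y\le2W+2k/b-\Delta t/2. \tag{18}$$
On bounded time intervals, solutions of (13) approach those of (14) uniformly as $y\to\infty$.

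(a) Choose $\delta>0$ and $W$ such that $\Gamma_W\le-3\delta$ and flights change $A$ by at most $\delta$. We claim that, for large $A_*$, every complete passage on which $A\ge A_*$ decreases $A$ by at least $2\delta$.

By (18), this holds for passages longer than some $T_0$. If it failed for shorter passages with arbitrarily large $A_*$, a subsequence would converge, after translation in $y$, to a transit of (14) with $G_W\ge-2\delta$. This is impossible, which proves the claim.

Consider a time interval starting at $t_0$ on which $A\ge A_*$. Flights and passages alternate on it, and each has finite length by Lemma 3 and (18). An incomplete passage raises $A$ by at most a constant, again by (18). After $n$ complete passages we thus have $A\le A(t_0)+C-n\delta$. The interval is therefore finite, and $\limsup A\le A_*+C$. A bound on $A$ bounds $y$ and $z$, and hence $\varepsilon$ and $\sigma$.

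(b) Put $\delta=\min(\eta/2,\Gamma/10)$. Take $W$ larger than the initial values of $|\hat z|$, and so large that $\Gamma_W\ge8\delta$ and flights change $A$ by at most $\delta/4$. Also require the relative error $O(1/W)$ in (17) to be small enough that raising $a$ by $\delta$ multiplies $|\Delta\theta|$ by at least a fixed factor greater than one, for large $a$.

Call a state with $\hat z=W$ and large $\hat y>0$ an *exit*. A *swing* consists of the flight from an exit, the symmetry $(y,\theta,z)\mapsto-(y,\theta,z)$, and the next passage. Let $\psi$ be the heading at the start of that passage. On the compact set where $G_W(\psi)\ge\Gamma_W/2$, the transit time of (14) is bounded. For such $\psi$ and large $A$, the swing therefore ends at a new exit, with
$$|\Delta A-G_W(\psi)|\le\delta/2. \tag{19}$$
In particular, $\Delta A\ge\delta$. By transversality, the new exit depends continuously on the old one. We construct a solution all of whose swings are of this kind.

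Since $\theta_0$ is escaping, for large $Y$ the given initial states reach exits in bounded time, with $A=y(0)+\text{const}+o(1)$. If $G_W>\Gamma_W/2$ everywhere, any of these solutions will do. Otherwise, Lemma 2 gives an arc $I$ of headings on which $G_W\ge\Gamma_W/2$, with endpoint values $\Gamma_W/2$ and $\Gamma_W$.

Call a continuous path of exits *good* if $\max A-\min A=\delta$ on it and the real-valued heading varies by at most a constant $C_0$. We choose $C_0\ge1$ to bound the variation of the exit heading over all passages that enter in one lift of $I$. This is possible because their durations and turning rates are bounded. The initial states supply a good path.

On a good path with large $A$, (17) shows that the heading after the flight varies by more than $4\pi$. Hence there is a subpath along which $\psi$ runs through a lift of $I$, from one endpoint to the other, without leaving it. By (19), the new values of $A$ at its two ends differ by at least
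$$\Gamma_W/2-2\delta\ge2\delta.$$
A further subpath is therefore mapped to a good path, and $A$ increases by at least $\delta$ at each of its points. Iteration gives nested nonempty compact intervals of initial states. Take a point in their intersection.

For this solution, let $t_n$ be the time of the $n$th exit and $A_n=A(t_n)$. Since $A_{n+1}\ge A_n+\delta$, Lemma 3 gives
$$t_n\le C\sum_{j\le n}e^{2A_j/k}\le Ce^{2A_n/k}.$$
Hence $|y(t_n)|\ge A_n-C\ge\frac k2\ln t_n-C$. In the original variables this is the lower bound in (15). Proposition 2 gives the upper bound. ∎

### B. The critical integral gain

It remains to determine the sign of $\Gamma$.

**Proposition 4.** The function $\Gamma$ has the following properties.

(a) $\Gamma(0,0)=\sqrt{2\pi}$.

(b) If $b>1$ and $k^2(1-1/b)^2>4\pi+2b$, then $\Gamma(k,b)=-\infty$.

(c) $\Gamma(1,1)>0$.

(d) For every $\beta_0>0$, as $k\to\infty$ and uniformly for $0\le b\le\beta_0/k^2$,
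$$k\,\Gamma(k,b)=\pi-\frac43k^2b+o(1).$$

For (c) and (d), we use the classical solution of the heading equation with frozen $z$, which is Adler's equation [14]. Let $k>0$ and $|b|\le1$, allowing negative $b$. Then $z$ is nondecreasing along (14).

Put $m=z/k$ for $|z|\le k$. For $|z|>k$, define $m$ by $m+1/m=2z/k$ and $|m|<1$. On any interval where $N'(z)=m/(1-bm)$, system (14) gives
$$\frac d{dt}\big(y+N(z)\big)=\frac{S+m}{1-bm}. \tag{20}$$
For $|z|>k$, put
$$D=1+2mS+m^2,\qquad\Phi(\theta,m)=\arctan\frac{m\cos\theta}{1+mS}.$$
With subscripts denoting partial derivatives,
$$\dot\theta=-\frac{kD}{2m},\quad \frac{dm}{dz}=-\frac{2m^2}{k(1-m^2)},\quad\Phi_\theta=-\frac{m(S+m)}D,\quad\Phi_m=\frac{\cos\theta}D.$$
It follows that
$$k(S+m)=2\dot\Phi+2\Phi_m|\dot m|. \tag{21}$$
A *half-turn* is a time interval between consecutive zeros of $\cos\theta$.

**Lemma 4.** Consider (14) on a time half-line where $|z|>k$. Let $K(\pi-\theta,m)=-K(\theta,m)$. Suppose that, for $\cos\theta>0$, the function $m^2K$ is positive and nondecreasing in $|m|$ on the range of $m$ traversed. Then the integrals of $K|dm|$ over successive half-turns have the sign of $\cos\theta$, and their moduli do not increase as $|z|$ grows.

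*Proof.* We have
$$|dm|=\frac{2m^2}{k(1-m^2)}\,\frac{1+bS}{|z+kS|}\,|d\theta|.$$
Match two adjacent half-turns by reflecting $\theta$ in their common endpoint. This preserves $S$ and reverses $\cos\theta$. At the matched point with larger $|z|$, the value of $|m|$ is smaller and that of $|z+kS|$ is larger. The integrand there is thus no larger in modulus. ∎

*Proof of Proposition 4.* (a) Up to a time shift, $z=t$ and $\theta=\psi-t^2/2$. Fresnel's integral gives $G=\sqrt{2\pi}\sin(\psi-\pi/4)$.

(b) The function $E=\frac12(z-k/b)^2+\theta-b\cos\theta$ satisfies $\dot E=-\frac kb(1+bS)^2\le0$. A passing solution has $z(t_0)=k/b$ for some $t_0$, and $\theta\to-\infty$ as $t\to\infty$.

Let $\theta_1$ be the largest number below $\theta(t_0)$ that is congruent to $-\pi/2$ modulo $2\pi$. When $\theta$ first reaches $\theta_1$ after $t_0$, we have $\dot\theta\le0$, so $z\ge k$. Therefore
$$\tfrac12k^2(1-1/b)^2+\theta_1\le E(t_0)\le\theta_1+2\pi+b.$$
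This contradicts the hypothesis, so no solution is passing.

(c) Let $k=b=1$, and take the solution through $(\theta,z)=(\pi/2,5/4)$. We estimate its central arc and then its two tails.

Put $\varphi=\theta-\pi/2$, $X=\varphi+\sin\varphi$ and $\Omega=z+S=-\dot\theta$. Initially $X=0$ and $\Omega=9/4$. Backward in time, $X$ increases while $\Omega>0$. For $0\le X<2$ we have $S>3/8$, since $\varphi=\arccos(3/8)$ corresponds to $X>2.1$. In this range,
$$\frac d{dX}\frac{\Omega^2}2=-1-\Omega\tan\frac\varphi2\le-1-\frac{\Omega X}4.$$
If $\Omega$ stayed positive for all $X<2$, then $\Omega\ge\sqrt{2(2-X)}$. This would give
$$\frac{81}{32}\ge2+\frac14\int_0^2X\sqrt{2(2-X)}\,dX=\frac{38}{15},$$
which is false. Since $\dot z\ge1$ in this range, $\Omega$ vanishes in finite backward time, at some $X<2$.

At any such zero, $\dot\Omega=1+S>0$. Further back, $\theta$ therefore decreases and returns to $\pi/2$, at $z=-a$ say. On the whole arc $S>3/8$ and $dX/dz=-(z+S)$, so
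$$\frac12\Big(a^2-\frac{25}{16}\Big)=\int_{-a}^{5/4}S\,dz>\frac38\Big(a+\frac54\Big).$$
Consequently,
$$a>2,\qquad\Delta y=\int_{-a}^{5/4}\frac{S}{1+S}\,dz\ge\frac3{11}\Big(a+\frac54\Big). \tag{22}$$
Outside this arc, $|z|\ge5/4$ and the heading keeps rotating. If $z$ stayed bounded on a tail, each full turn would change it by at least a fixed amount, which is impossible. So the solution is passing.

On the two tails, take
$$N=-\tfrac12(\ln|m|+m),\qquad V=y+N-\frac{2\Phi}{1-m}.$$
Since $N=\frac12\ln|2z|+o(1)$, we have $G=V(+\infty)-V(-\infty)$. By (20) and (21),
$$\dot V=K|\dot m|,\qquad K=\frac{2U}{(1-m)^2},\qquad U=(1-m)\Phi_m+\Phi.$$
To apply Lemma 4, let $\cos\theta>0$ and compute
$$(mU)_m=\frac{(1-m)(1-m^2)\cos\theta}{D^2}+\Phi.$$
This is positive for $0\le m<1$. For $m=-\mu$ with $0\le\mu\le2-\sqrt3$, which covers $z\le-2$, it is at least
$$\Big(\frac{1-\mu}{(1+\mu)^2}-\frac\mu{1-\mu}\Big)\cos\theta>0.$$
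Hence $|m|U$ is positive and increasing in $|m|$ on each tail. So is $|m|/(1-m)^2$, and therefore so is $m^2K$.

On each tail, the half-turn adjacent to the central arc has $\cos\theta>0$. By Lemma 4, the increment of $V$ on each tail is an alternating series with a nonnegative sum. Moreover, $\Phi=0$ at both ends of the arc. Thus (22) gives
$$G\ge\frac3{11}\Big(a+\frac54\Big)+N(5/4)-N(-a).$$
The right side increases for $a\ge2$, because its derivative is $3/11-\mu/(1+\mu)>0$, where $\mu=|m(-a)|$. Evaluating at $a=2$ gives $G>0.886+0.096-0.793>0$.

(d) Let $|b|\le\beta_0/k^2$. For large $k$ every solution is passing. Normalize time so that $z(0)=0$, and write $\theta(0)=\theta_0$. Define
$$R(t)=\int_0^t(S+m)\,dt,\qquad\rho(z)=z-km,\qquad\Theta=\theta+2\Phi.$$
For $z\ge0$ we have $\rho(z)=\sqrt{\max(z^2-k^2,0)}$.

Fix $\delta\in(0,1/2)$ and put $t_1=(1+\delta)k$. Below, $o(1)$ refers to $k\to\infty$ with $\delta$ fixed. Implied constants depend only on $\beta_0$, unless they carry the subscript $\delta$.

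*Step 1: the tail.* After $t_1$, a half-turn lasts $O_\delta(1/k)$, and $m$ changes by $O_\delta(k^{-2})$ during it. Lemma 4 applies to $K=\Phi_m$, because $|m|/D$ increases with $|m|$. Hence every partial integral of $\Phi_m|dm|$ after $t_1$ is $O_\delta(k^{-2})$. Use $k(S+m)=-\dot\theta-\rho(z)$ before $t_1$, and (21) after $t_1$. This gives
$$kR(\infty)=\theta_0-\Theta|_{t=t_1}-\int_0^{t_1}\rho(z)\,dt+o(1). \tag{23}$$

*Step 2: comparison with $b=0$.* Let $\theta^0$ solve $\dot\theta=-k\sin\theta-t$ with $\theta^0(0)=0$. Put $\zeta=(2\beta_0+1)/k$, so that $|z-t|\le\zeta-1/k$ on $[0,2k]$. We claim that
$$\begin{aligned}\theta(t_1)&\le\theta^0(t_1-\zeta)&&\text{if }\theta_0\le\pi/2,\\ \theta(t_1)&\ge\theta^0(t_1+\zeta)&&\text{if }\theta_0\ge-\pi/2.\end{aligned} \tag{24}$$
Regard $z(t)$ as a given forcing. Solutions of the scalar heading equation are then ordered, so for the first claim it suffices to take $\theta_0=\pi/2$. The difference $u=\theta^0(t-\zeta)-\theta(t)$ satisfies
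$$\dot u\ge-k\big(\sin\theta^0(t-\zeta)-\sin\theta(t)\big)+1/k.$$
For large $k$, both angles lie in $[-1,1]$ when $1\le t\le2$. There $u\le0$ implies $\dot u\ge-ku/2+1/k$, so $u$ becomes positive before $t=2$. It stays positive up to $t=2k$, since $\dot u>0$ at every zero. The second claim is proved in the same way.

Next, $\Theta$ increases with $\theta$, since $\Theta_\theta=(1-m^2)/D$. Near $z=t_1$ we have $\partial\Theta/\partial z=O_\delta(1/k)$. Along the reference solution $(\theta^0(t),t)$, this gives $\dot\Theta=-\rho(t)+O_\delta(1/k)$ near $t_1$. A time shift by $\pm\zeta$ thus changes the reference value of $\Theta$ by $O(\sqrt\delta)+o(1)$. Also, since $\rho$ is monotone,
$$\Big|\int_0^{t_1}\big(\rho(z)-\rho(t)\big)dt\Big|\le2\zeta\rho(t_1+\zeta)=O(\sqrt\delta).$$
Write $R_b(\theta_0)$ for $R(\infty)$. By (23) and (24), there are a number $\Psi=\Psi(k,\delta)$ and an error $\xi=O(\sqrt\delta)+o(1)$, both independent of $b$ and $\theta_0$, such that
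$$\begin{aligned}kR_b(\theta_0)&\ge\theta_0-\Psi-\xi&&\text{if }\theta_0\le\pi/2,\\ kR_b(\theta_0)&\le\theta_0-\Psi+\xi&&\text{if }\theta_0\ge-\pi/2.\end{aligned} \tag{25}$$

*Step 3: time reversal.* The pair $(\theta(-t)-\pi,\,-z(-t))$ solves the last two equations of (14) with $-b$ in place of $b$. Hence
$$R(\infty)-R(-\infty)=R_b(\theta_0)-R_{-b}(\theta_0-\pi).$$
We may take $\theta_0\in[-\pi/2,3\pi/2]$. By (25), $k$ times this quantity is at most $\pi+2\xi$. For $\theta_0=\pi/2$, it is at least $\pi-2\xi$.

*Step 4: the jump.* Take $N(z)=\int_0^zm/(1-bm)\,dz$. The function $m$ is odd, and $\int_0^\infty m^2dz=k/3+k/3$, with the two terms coming from $z\le k$ and $z\ge k$. Therefore
$$\lim_{Z\to\infty}\big(N(Z)-N(-Z)\big)=\int_0^\infty\frac{2bm^2}{1-b^2m^2}\,dz=\frac43kb\,(1+O(b^2)).$$
Since $G$ is the limit of $y|_{z=Z}-y|_{z=-Z}$, integrating (20) by parts gives
$$G=R(\infty)-R(-\infty)-\frac43kb\,(1+O(b^2))+O\big(|b|\sup|R|\big).$$
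Here we used that $m$ has total variation $4$ and vanishes at both ends.

While $|z|<k$, the heading cannot cross $\pi/2$ upwards or $-\pi/2$ downwards, modulo $2\pi$. So $R=O(1/k)$ there. The rest of $[-t_1,t_1]$ has length $O(\delta k)$, and $|S+m|\le2$. By Step 1 and time reversal, the tails contribute $O_\delta(1/k)$. Thus $k|b|\sup|R|=O(\delta)+o(1)$, and
$$k\Gamma=\pi-\frac43k^2b+O(\sqrt\delta)+o(1).$$
Letting $k\to\infty$ and then $\delta\to0$ completes the proof. ∎

We now translate these results back to the gains.

**Corollary 1.** Consider (1), (2) in the field (12).

(i) For any $v,\alpha,c_2>0$, there are gains satisfying (3), with $k_p$ arbitrarily large, for which some solution with $\theta(0)=0$ and $\sigma(0)=0$ satisfies (15).

(ii) For any fixed speed and positive gains, such a solution exists whenever $\alpha$ is sufficiently small.

(iii) The error and the integrator state are ultimately bounded from every initial state if
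$$v\alpha>c_1\qquad\text{and}\qquad k_i<\frac{k_p^2(v\alpha-c_1)^2}{4\pi c_1+2v\alpha}.$$

(iv) Define
$$k_i^*=\frac{4}{3\pi}\,\frac{k_p^2(v\alpha)^3}{c_1^2},$$
and fix a positive ratio $k_i/k_i^*\ne1$. If $v\alpha/c_1$ is sufficiently small, depending on this ratio, then every solution has bounded error if and only if $k_i<k_i^*$.

*Proof.* (i) At $(k,b)=(1,1)$, the heading $0$ is escaping. Indeed, $z$ is nondecreasing and exceeds $1$ at once, so the heading rotates forever and $z\to\infty$. Escaping is an open condition in $(k,b)$, because it suffices to reach $\hat z>W$.

By Lemma 2 and Proposition 4(c), we can thus fix $(k,b)$ near $(1,1)$ such that $k^2>b>1$, $\Gamma(k,b)>0$, and the heading $0$ is escaping. These values are realized by $c_1=v\alpha/b$ and $k_i=k_p^2v\alpha b/k^2$. Condition (3) becomes $1-2/k_p>b/k^2$, which holds for large $k_p$. Now apply Proposition 3(b).

(ii) As $\alpha\to0$, we have $(k,b)\to(0,0)$, and every heading is escaping when $b<1$. Apply Lemma 2 and Propositions 4(a) and 3(b).

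(iii) This is the condition of Proposition 4(b), so Proposition 3(a) applies.

(iv) The product $k^2b=(3\pi/4)k_i^*/k_i$ is fixed, so $k\to\infty$ as $b\to0$. By Proposition 4(d), $k\Gamma\to\pi(1-k_i^*/k_i)$. Apply Proposition 3. ∎

**Remark 2.** In (i) and (iv) we have $k^2>b$, so the isoline is locally exponentially stable and linearization does not detect the growing swings. In (i) the robot even starts parallel to the isoline, in the desired direction, with an empty integrator.

The swings are caused by the integral term. For $k_i=0$, the function $1-\cos\theta+\frac{k_p}{v\alpha}\int_0^\varepsilon f$ has derivative $-k_pv\alpha\sin^2\theta$ in the original time, so the error is always bounded.

## VII. Examples

We evaluate our formulas for $k_p=10$, $k_i=1$, $c_1=0.2$, $c_2=1$, $v=0.5$ and $s_d=10$. These values are taken from the simulations of [1]. We report no simulations of our own.

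### A. A circular field

For $F=20e^{-0.1d}$, the leading term of $\ln T_{r_d}$ in (9) is approximately $0.8e^{0.1\|\boldsymbol p_*\|}$, where $\boldsymbol p_*$ lies within about $0.5$ m of the initial position. This term is about $44$ at $40$ m and $119$ at $50$ m. Formula (9) is asymptotic, so these numbers only indicate the scale of the logarithm of the reaching time.

### B. Linear fields

Corollary 1(iii) guarantees ultimately bounded errors for every slope $\alpha\ge0.8$. For all sufficiently small slopes, Corollary 1(ii) gives solutions with $\limsup_{t\to\infty}|\varepsilon(t)|/\ln t=6.25\alpha^2$.

## VIII. Conclusion

Under windup, the PI-like controller drives the robot along the gradient on a logarithmic time scale. This makes the reaching time doubly exponential in the field (8). In fields with bounded gradient and Hessian it limits the error to logarithmic growth, and in linear fields that growth is attained for some locally stabilizing gains.

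Three questions remain open for linear fields. We have not treated the case $\Gamma=0$. For $\Gamma<0$ we have proved ultimate boundedness, but not convergence. For $\Gamma>0$ we do not know whether the unbounded solutions can fill a set of positive measure.
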